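# Revising Threshold Functions by Exchanging Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

To revise a concept is to identify it with the help of an initial approximation, at a cost governed by the number of errors in that approximation. Sloan, Szörényi and Turán showed that threshold functions of $n$ variables can be revised with $O(d\log n)$ membership and proper equivalence queries, where $d$ is the revision distance. We give a short, self-contained proof of their theorem. One binary search along a sequence of removals and exchanges handles both additions and deletions, and the threshold of each hypothesis is given by a formula. As a by-product, the number of equivalence queries drops to at most $d+2$.

## 1 Introduction

A learner is often handed a rule that is nearly right and asked to repair it. In the model of learning with membership and equivalence queries [1], one would like the cost of the repair to be polynomial in the number of edits needed, and only polylogarithmic in the number of variables. This requirement is modeled on attribute-efficient learning [3], where the number of relevant variables takes the place of the number of edits.

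For threshold functions, attribute-efficient query algorithms are due to Hegedűs and Indyk [5] and to Uehara, Tsuchida and Wegener [8]. An efficient revision algorithm was given by Goldsmith, Sloan, Szörényi and Turán [4]; see also Szörényi's thesis [7]. The closest work to ours is the journal treatment of Sloan, Szörényi and Turán [6]. Its main result (Theorem 5 there) is that $O(d\log n)$ queries suffice at revision distance $d$. We know of no later simplification of the proof.

The algorithm of [6] has separate phases for additions and deletions. For each deletion, it first searches over thresholds with equivalence queries, to obtain a positive set and a negative set that is at least as large. A second search trims the positive set. A third halves parts of the two sets simultaneously, maintaining an invariant on three sets and calling a further procedure to repair their parities.

We prove the same theorem with one loop and one short lemma. Let $H$ be the current guess at the set of relevant variables. We walk from a positive set to a negative set, at each step either removing a variable outside $H$ or exchanging one variable of $H$ for another. If $H$ were correct, no such step could change the label. Binary search finds a step from positive to negative, and that step identifies an error in $H$. The walk is built from the latest counterexample and one of two sets fixed at the start. There is no need for separate phases, a search over thresholds, trimming, the three-set invariant or parity repairs.

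Several ingredients come from earlier work. The use of a small positive set and a large negative set as evidence of an error is from [6]. Turning a counterexample into a new relevant variable by binary search is a standard device, used by Blum, Hellerstein and Littlestone [3]. Binary search through inputs of equal Hamming weight was used by Blais, Weinstein and Yoshida [2] to test partial symmetry. What we add is a single walk that finds errors of both kinds, and a choice of hypothesis for which every counterexample yields such a walk.

**Organization of paper.** Section 2 fixes the model. Section 3 contains the algorithm and the entire proof. Section 4 shows that the number of equivalence queries is nearly optimal, and the Appendix traces an example.

## 2 Preliminaries

We identify the $n\ge 2$ variables with the elements of $[n]=\{1,\dots,n\}$, and an instance with its set of true variables. We put $[0]=\emptyset$, write $\triangle$ for symmetric difference, and take logarithms to base 2.

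For $U\subseteq[n]$ and $0\le t\le n$, the *threshold function* $\mathrm{TH}_U^t$ is defined by
$$\mathrm{TH}_U^t(S)=1 \iff |S\cap U|\ge t .$$
These functions are monotone, and they include the two constants $\mathrm{TH}_\emptyset^0$ and $\mathrm{TH}_\emptyset^1$. A nonconstant threshold function determines $U$ and $t$, since its inclusion-minimal true sets are the $t$-element subsets of $U$.

Throughout, $\psi=\mathrm{TH}_R^\theta$ is the unknown *target*. A set $S$ is *positive* if $\psi(S)=1$, and *negative* otherwise. A *membership query* $\mathrm{MQ}(S)$ returns $\psi(S)$. An *equivalence query* $\mathrm{EQ}(h)$ returns "yes" if $h\equiv\psi$, and otherwise an arbitrary *counterexample* $X$ with $h(X)\ne\psi(X)$. Equivalence queries must be *proper*, that is, $h$ must be a threshold function.

### 2.1 Revision

The learner is given an initial function $\varphi=\mathrm{TH}_U^t$ and must output a representation of $\psi$. An edit adds one variable, deletes one variable, or changes the threshold by any amount. The *revision distance* $d=\mathrm{dist}(\varphi,\psi)$, which the learner does not know, is the least number of edits that turn $\varphi$ into a representation of $\psi$. If $\psi$ is nonconstant, its representation is unique, and so
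$$|U\triangle R|\le d. \tag{1}$$

## 3 Revising threshold functions: Algorithm

We use binary search in the following form. Let $S_0,\dots,S_r$, with $r\le n$, be any sequence of sets such that $S_0$ is positive and $S_r$ is negative. Query the middle set, keep the half that starts with a positive set and ends with a negative one, and repeat. After at most $\lceil\log n\rceil$ membership queries we have an index $j$ such that $S_{j-1}$ is positive and $S_j$ is negative. The labels along the sequence need not be monotone.

The main procedure is Algorithm 1. It maintains a guess $H$ at $R$, and corrects one variable of $H$ per counterexample by calling Algorithm 2.

**Algorithm 1.** Revise$(\varphi)$, where $\varphi=\mathrm{TH}_U^t$.

1. If $\mathrm{EQ}(\varphi)$ returns "yes", return $\varphi$.
2. If $\mathrm{MQ}(\emptyset)=\mathrm{MQ}([n])$, return the constant function with that value.
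3. By binary search on $[n],[n-1],\dots,[0]$, find $k$ with $[k]$ positive and $[k-1]$ negative.
4. Set $H:=U$ and repeat:
   - (a) Let $m:=|[k]\cap H|$. If $\mathrm{EQ}(\mathrm{TH}_H^m)$ returns "yes", return $\mathrm{TH}_H^m$. Otherwise let $X$ be the counterexample.
   - (b) If $|X\cap H|\ge m$, let $(P,N):=([k],X)$. Otherwise let $(P,N):=(X,[k-1])$.
   - (c) Set $H:=H\triangle\{\text{FindError}(H,P,N)\}$.

**Algorithm 2.** FindError$(H,P,N)$.

1. List $P\setminus N$ as $a_1,\dots,a_r$. Assign to each $a_i$ that lies in $H$ a distinct *partner* $b_i\in(N\setminus P)\cap H$.
2. Let $S_0:=P$. For $i=1,\dots,r$, form $S_i$ from $S_{i-1}$ by removing $a_i$ and inserting its partner, if it has one.
3. By binary search, find $j$ with $S_{j-1}$ positive and $S_j$ negative.
4. Return $b_j$ if $a_j\in H$, and $a_j$ otherwise.

### 3.1 Correctness and analysis

**Lemma 1.** *If $P$ is positive, $N$ is negative and $|P\cap H|\le|N\cap H|$, then* FindError$(H,P,N)$ *returns an element of $H\triangle R$, using at most $\lceil\log n\rceil$ membership queries.*

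**Proof.** Subtracting $|P\cap N\cap H|$ from both sides of the assumed inequality gives $|(P\setminus N)\cap H|\le|(N\setminus P)\cap H|$, so there are enough partners. The set $S_0=P$ is positive, and $S_r\subseteq N$ is negative by monotonicity. Hence the binary search applies, and it finds $j$ with
$$|S_{j-1}\cap R|\ge\theta>|S_j\cap R| .$$
Since step $j$ lowers the number of elements of $R$, the removed variable $a_j$ is in $R$, and the inserted variable, if there is one, is not. So if $a_j\notin H$ then $a_j\in R\setminus H$, and if $a_j\in H$ then $b_j\in H\setminus R$. □

The main result follows.

**Theorem 2.** Revise *is a deterministic polynomial-time revision algorithm for threshold functions. Let $d=\mathrm{dist}(\varphi,\psi)$. If $d=0$, it makes one query. Otherwise it makes $O(d\log n)$ queries: at most $d+2$ proper equivalence queries and at most $(d+1)\lceil\log n\rceil+2$ membership queries.*

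**Proof.** Line 1 handles $d=0$. By monotonicity, Line 2 handles exactly the constant targets. For any other target, $[n]$ is positive and $\emptyset$ is negative, so Line 3 finds $k$.

We check that the pair $(P,N)$ of Line 4(b) satisfies the assumptions of Lemma 1.

- If $|X\cap H|\ge m$, the hypothesis accepts $X$, so $X$ is negative. The set $[k]$ is positive, and $|[k]\cap H|=m\le|X\cap H|$.
- If $|X\cap H|<m$, the hypothesis rejects $X$, so $X$ is positive. The set $[k-1]$ is negative, and $|X\cap H|\le m-1\le|[k-1]\cap H|$.

Thus every counterexample received in Line 4 lowers $|H\triangle R|$ by one. By (1), this can happen at most $d$ times. So one of the first $d+1$ equivalence queries of Line 4 is answered "yes", and the output is correct.

In all there are at most $d+1$ binary searches, and Lines 1 and 2 add one equivalence query and two membership queries. Every hypothesis is a threshold function, since $0\le m\le n$. The loop runs at most $n+1$ times, and each step takes time polynomial in $n$. □

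## 4 Lower bounds

It is shown in [6] that neither type of query suffices alone for efficient revision, and that $\Omega(d\log(n/d))$ queries can be necessary when both are available. Theorem 2 leaves the gap between this bound and $O(d\log n)$ as it was. Its number of equivalence queries, however, is within two of the best possible for an algorithm that makes fewer than $n$ queries in all. The following adversary argument is in the style of those in [6], and is not needed for Theorem 2.

**Proposition 3.** *Let $1\le d<n$ and $\varphi=\mathrm{TH}^1_{[n]}$. For every deterministic revision algorithm there is a target within distance $d$ of $\varphi$ on which it makes at least $d$ equivalence queries or at least $n$ queries in total.*

**Proof.** The adversary marks variables as relevant or irrelevant, at most one per query. Let $D$ be the set currently marked irrelevant.

To $\mathrm{MQ}(S)$ it answers 0 if $S\subseteq D$. Otherwise it answers 1, and marks an element of $S\setminus D$ as relevant unless one is already so marked. To $\mathrm{EQ}(h)$ it returns $\{x\}$ for an unmarked variable $x$, which it marks irrelevant if $h(\{x\})=1$ and relevant otherwise.

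Suppose that fewer than $d$ equivalence queries and fewer than $n$ queries in total have been made. Then $|D|<d$, and some variable $y$ is unmarked. The functions $\mathrm{TH}^1_{[n]\setminus D}$ and $\mathrm{TH}^1_{[n]\setminus(D\cup\{y\})}$ are distinct, lie within distance $d$ of $\varphi$, and agree with every answer so far. Hence the algorithm must make another query. □

## A Appendix: An example run

For comparison we use the instance from the appendix of [6], writing sets as strings of digits. Here $n=8$, $\varphi=\mathrm{TH}^1_{124}$ and $\psi=\mathrm{TH}^4_{12356}$. Line 3 finds $k=5$. The table shows one possible run of the loop, with the label of each set as a superscript.

| Hypothesis | Counterexample | Walk $S_0,S_1,S_2$ | Correction |
|---|---|---|---|
| $\mathrm{TH}^3_{124}$ | $124^-$ | $12345^+,\ 1245^-,\ 124^-$ | add 3 |
| $\mathrm{TH}^4_{1234}$ | $2356^+$ | $2356^+,\ 236^-,\ 23^-$ | add 5 |
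| $\mathrm{TH}^5_{12345}$ | $12356^+$ | $12356^+,\ 12346^+,\ 1234^-$ | add 6 |
| $\mathrm{TH}^5_{123456}$ | $2356^+$ | $2356^+,\ 1236^+,\ 1234^-$ | delete 4 |
| $\mathrm{TH}^4_{12356}$ | none | | |

In each of the first three rounds, the label changes when a variable outside $H$ is removed, so that variable is added to $H$. In the fourth round it changes when 6 is replaced by 4, so 4 is deleted from $H$.
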